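\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}[equation]{Theorem}
\newtheorem{corollary}[equation]{Corollary}
\newtheorem{lemma}[equation]{Lemma}
\newtheorem{proposition}[equation]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[equation]{Definition}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\ints}{\mathbb{Z}}
\newcommand{\Lk}{\mathrm{Lk}}

\begin{document}

\title{An Elementary Proof of the Convex Closure Theorem for Periodic Neural Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the periodic code $C_{k,m}(n)$, bands of $k$ active neurons alternate with bands of $m$ silent ones. Brown and Curto showed that for $k\leq m$ this code has a unique convex closure, consisting of its mandatory codewords: the code itself if $k\leq 1$, and $C_{k,m}(n)\cup C_{k-1,m+1}(n)$ otherwise. We give a short, self-contained proof that treats all $n$ at once and does not use the nerve lemma. The proof also covers $k=m+1$. For $k\geq 2$ and $m\geq 1$, we find that the union above is convex if and only if $k\leq m+1$, which answers a question of Brown and Curto.
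\end{abstract}

\section{Introduction}
A neural code records which groups of neurons fire together. It is called convex if it can be produced by neurons that each respond to an open convex set of stimuli, as hippocampal place cells approximately do. The standard necessary condition for convexity comes from the nerve lemma: a convex code contains every nonempty face of its simplicial complex whose link is non-contractible \cite{GI,CurtoConvex}. Containing these \textit{mandatory codewords} is not sufficient in general \cite{LSW}.

Brown and Curto \cite{BC} introduced the \textit{periodic codes} $C_{k,m}(n)$ to model firing patterns in the auditory brainstem of the barn owl. Their main result \cite[Theorem~3.3]{BC} lists the mandatory codewords for $k\leq m$ and shows that they form the unique smallest convex code with the given simplicial complex. Their proof, the only one we know of, rests on the nerve lemma through \cite[Theorem~1.3]{CurtoConvex}. It computes links on a single period, and then adds further neurons by a case analysis based on a second topological result, \cite[Corollary~4.3]{CurtoConvex}. A convex realization is likewise built on one period and then extended, and a separate result is quoted for $k=1$.

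Here we start from one observation: the facets through a given neuron fit in a window of $2k-1\leq k+m$ positions, so they intersect like intervals on a line. First, we use this to read off the links of all nonempty faces, for all $n$ at once, and so reprove the theorem in the range $k\leq m+1$ (Theorem~\ref{main}). The only topological facts needed are that a convex set is connected and that a simplex deformation retracts onto any nonempty face. Second, for $k\geq2$ and $m\geq 1$, we decide exactly when $C_{k,m}(n)\cup C_{k-1,m+1}(n)$ is convex (Corollary~\ref{sharp}). This was left open for $k>m$ in \cite[Section~3.4]{BC}.

Although we assume no earlier results on neural codes, we borrow several ideas. The realization by sectors is due to Brown and Curto; we write it down directly for all $n$ and narrow the sectors by half a step, which admits $k=m+1$. Realizations for $(k,m,n)=(3,3,6)$ and $(3,2,5)$ appear in \cite[Figure~2.1]{CGIK} and \cite[code C15]{GP}. Lemma~\ref{two}, on faces lying in exactly two facets, is known \cite[Lemma~4.7 and Theorem~1.3]{CurtoConvex}. We prove it by the connectedness argument of \cite[Lemma~3.3]{CurtoConvex}, which Brown and Curto apply to the example $C_{2,3}(5)$. The idea of recognizing a contractible link from the way its facets overlap is used, via the nerve lemma, in the tree criterion of \cite[Theorem~5.2]{LSW}.

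Section 2 describes periodic codes in terms of intervals. Section 3 proves Theorem~\ref{main} and Corollary~\ref{sharp}, and Section 4 comments on what remains open.

\section{Periodic codes}
We fix notation and then list the codewords of a periodic code.

\subsection{Basic definitions}
A \textit{code} $C$ on $n$ neurons is a collection of subsets of $[n]=\{1,\dots,n\}$, called \textit{codewords}, which we also write as binary strings. The subsets of codewords are the \textit{faces} of the simplicial complex $\Delta(C)$. Its maximal faces, the \textit{facets}, are always codewords.

\begin{definition}
Let $k,m\geq 0$ and $n\geq k+m\geq 1$. The \textit{periodic code} $C_{k,m}(n)$ consists of the strings of length $n$ in which every $k+m$ consecutive bits form a cyclic shift of $1^k0^m$.
\end{definition}

\subsection{Periodic codewords as intervals}
Throughout, $N=k+m$ and $n\geq N$. For $I\subseteq\ints$, let
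$$\langle I\rangle=\{i\in[n]\mid i\equiv j \ (\mathrm{mod}\ N)\text{ for some } j\in I\}.$$
For $k\geq 1$ and $a\in\ints$, put $I_a=\{a,\dots,a+k-1\}$ and
$$F_a=\langle I_a\rangle,\qquad E_a=\langle I_{a-1}\cap I_a\rangle=\langle\{a,\dots,a+k-2\}\rangle.$$
In a periodic codeword $c$, the blocks of $N$ bits starting at $i$ and at $i+1$ have equal weight, so $c_i=c_{i+N}$. The codewords are therefore exactly the $N$-periodic extensions of the cyclic shifts of $1^k0^m$. Since $C_{k-1,m+1}(n)$ also has period $N$, we get
$$C_{k,m}(n)=\{F_a\mid a\in\ints\},\qquad C_{k-1,m+1}(n)=\{E_a\mid a\in\ints\}.$$
Each $F_a$ consists of exactly $k$ nonempty residue classes, so each is a facet of $\Delta(C_{k,m}(n))$. The faces $E_a$ are empty exactly when $k=1$.

\section{Convex closures of periodic codes}
After recalling the definitions, we state the theorem, reduce it to two propositions, and prove those.

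\subsection{Convex codes and mandatory codewords}
Given sets $U_1,\dots,U_n\subseteq X\subseteq\reals^d$, the codeword of a point $x\in X$ is $\{i\mid x\in U_i\}$. A code is \textit{convex} if it is the set of codewords of the points of $X$ for some such \textit{realization} with every $U_i$ open and convex.

\begin{definition}[\cite{BC}]
Among the convex codes that contain $C$ and have simplicial complex $\Delta(C)$, one with the fewest codewords is called a \textit{convex closure} of $C$ and is written $\bar C$.
\end{definition}

The \textit{link} of a face $\sigma\in\Delta$ is $\Lk_\sigma(\Delta)=\{\omega\mid \omega\cap\sigma=\emptyset,\ \omega\cup\sigma\in\Delta\}$. It is the union of the simplices on the sets $F\setminus\sigma$, where $F$ runs over the facets containing $\sigma$. The code $C_{\min}(\Delta)$ of \textit{mandatory codewords} consists of the facets of $\Delta$, whose links are empty, and the other nonempty faces with non-contractible link.

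Here the empty face is counted only if it is a facet. This convention is implicit in \cite[Theorem~3.3]{BC}: for $C_{1,1}(2)=\{10,01\}$ the link of $\emptyset$ is two points, yet $\emptyset$ is not in the closure. If one instead adjoins $\emptyset$ to every code, including $C_{\min}(\Delta)$, as in \cite{CurtoConvex}, the proof below applies with $X=\reals^2$.

\subsection{The convex closure theorem}
For $k\leq m$, the following is \cite[Theorem~3.3]{BC}.

\begin{theorem}\label{main}
Let $C=C_{k,m}(n)$ with $k\leq m+1$, and let $\Delta=\Delta(C)$. Then $C$ has exactly one convex closure $\bar C$, and
\begin{enumerate}
\item $\bar C=C_{\min}(\Delta)=C$ if $k\leq 1$;
\item $\bar C=C_{\min}(\Delta)=C_{k,m}(n)\cup C_{k-1,m+1}(n)$ if $1<k\leq m+1$.
\end{enumerate}
\end{theorem}

The code $C_{3,3}(6)$ shows the two ways in which a nonempty face other than a facet can behave. The face $23$ lies only in the facets $123$ and $234$. Its link is two points, so it is mandatory. The face $3$ lies in $123$, $234$ and $345$. Its link is the path with edges $12$, $24$, $45$, so it is not.

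For $k\geq1$, let $D$ be the code consisting of all the $F_a$ and all the nonempty $E_a$. By Section 2.2, this is the code named in the theorem, both for $k=1$ and for $k>1$.

\begin{proposition}\label{lower}
If $1\leq k\leq m+1$, then $C_{\min}(\Delta)=D$, and every convex code with simplicial complex $\Delta$ contains $D$.
\end{proposition}

\begin{proposition}\label{upper}
If $1\leq k\leq m+1$, then $D$ is convex.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{main}]
If $k=0$, then $C=\Delta=C_{\min}(\Delta)=\{\emptyset\}$, which is realized by taking every $U_i$ empty. If $k\geq1$, then $C\subseteq D\subseteq\Delta$, so $\Delta(D)=\Delta$. By the two propositions, $D=C_{\min}(\Delta)$ is convex and lies in every convex code with this complex. It is therefore the unique convex closure.
\end{proof}

\subsection{Proof of Propositions~\ref{lower} and \ref{upper}}

\subsubsection*{Proof of Proposition~\ref{lower}}
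We begin by arranging the facets around a face in a line.

\begin{lemma}\label{chain}
Let $1\leq k\leq m+1$, and let $\sigma$ be a nonempty face of $\Delta(C_{k,m}(n))$. The facets containing $\sigma$ can be listed without repetition as $F_p,F_{p+1},\dots,F_q$, where
$$(F_p\cup\dots\cup F_{a-1})\cap F_a=F_{a-1}\cap F_a=E_a\qquad\text{for } p<a\leq q.$$
If $\sigma=E_b$, the list is $F_{b-1},F_b$.
\end{lemma}

\begin{proof}
Choose an integer $v$ congruent modulo $N$ to a neuron of $\sigma$. Every facet containing $\sigma$ is $\langle I_a\rangle$ for some $I_a$ containing $v$, and these intervals lie in $W=\{v-k+1,\dots,v+k-1\}$. Since $2k-1\leq N$, the elements of $W$ are distinct modulo $N$. So on subsets of $W$, the map $I\mapsto\langle I\rangle$ is injective and preserves unions and intersections.

Let $S\subseteq W$ represent the residues of the neurons of $\sigma$. The intervals $I_a$ containing $S$ are those with $p\leq a\leq q$, where $p=\max S-k+1$ and $q=\min S$. The displayed identity holds because it holds for the intervals. If $\sigma=E_b$, take $v=b$. Then $S=\{b,\dots,b+k-2\}$, so $p=b-1$ and $q=b$.
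\end{proof}

\begin{lemma}\label{two}
Let $\Delta$ be any simplicial complex. Suppose that a nonempty face $\sigma$ lies in exactly two facets $F$ and $G$, and that $\sigma=F\cap G$. Then $\sigma$ belongs to $C_{\min}(\Delta)$ and to every convex code with simplicial complex $\Delta$.
\end{lemma}

\begin{proof}
The link consists of two disjoint nonempty simplices, so it is non-contractible. Now take a convex realization of a code with complex $\Delta$. Every point of the convex set $U_\sigma=\bigcap_{i\in\sigma}U_i$ has its codeword contained in $F$ or in $G$. Hence the open sets
$$U_\sigma\cap\bigcup_{i\in F\setminus G}U_i\qquad\text{and}\qquad U_\sigma\cap\bigcup_{i\in G\setminus F}U_i$$
are disjoint. They are nonempty because $F$ and $G$ are codewords. As $U_\sigma$ is connected, one of its points lies in neither, and that point has codeword $\sigma$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{lower}]
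The facets $F_a$ belong to $C_{\min}(\Delta)$ and to every convex code with complex $\Delta$. By Lemmas~\ref{chain} and \ref{two}, so do the nonempty $E_a$.

It remains to show that a nonempty face $\sigma\notin D$ has contractible link. By Lemma~\ref{chain}, the link is the union of the simplices on $F_p\setminus\sigma,\dots,F_q\setminus\sigma$, and for $a>p$ the simplex on $F_a\setminus\sigma$ meets the union of the earlier ones in its face $E_a\setminus\sigma$. This face is nonempty, since $\sigma\subseteq E_a$ and $\sigma\notin D$. Deformation retract each simplex onto this face, in the order $a=q,\dots,p+1$. What is left is the simplex on $F_p\setminus\sigma$, which is nonempty since $\sigma\neq F_p$. So the link is contractible.
\end{proof}

\subsubsection*{Proof of Proposition~\ref{upper}}
We give each neuron a sector of the plane.

\begin{proof}
Write $z(r,t)=(r\cos\frac{2\pi t}{N},\,r\sin\frac{2\pi t}{N})$. For $i\in[n]$, let
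$$U_i=\{z(r,t)\mid r>0,\ i-k+\tfrac12<t<i\},$$
and let $X=\bigcup_i U_i$. Each $U_i$ is an open sector of angle $(2k-1)\pi/N\leq\pi$, so it is convex. For $r>0$, the point $z(r,t)$ lies in $U_i$ exactly when $i$ is congruent modulo $N$ to an integer in the open interval $(t,t+k-\frac12)$. For each integer $a$, the set of such $i$ is $E_a$ when $a-1\leq t\leq a-\frac12$, and is $F_a$ when $a-\frac12<t<a$. The codewords of the points of $X$ are the nonempty sets among these, so they form $D$.
\end{proof}

\subsection{The case $k>m+1$}
The proof of Theorem~\ref{main} is now complete. One more use of Lemma~\ref{two} shows that its range is sharp for every $m\geq 1$. Brown and Curto observed the failure for $(k,m,n)=(4,1,5)$.

\begin{corollary}\label{sharp}
Let $k\geq2$ and $m\geq1$. The code $C_{k,m}(n)\cup C_{k-1,m+1}(n)$ is convex if and only if $k\leq m+1$.
\end{corollary}

\begin{proof}
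This code is $D$, so Proposition~\ref{upper} gives one direction. Suppose $k\geq m+2$, so that $N\geq 2m+2$. Let $F$ and $G$ be the facets whose silent residues modulo $N$ are $1,\dots,m$ and $m+2,\dots,2m+1$, respectively. The face $\sigma=F\cap G$ is active at the residues $0$ and $m+1$, so its silent residues form two separate cyclic runs of length $m$. A facet containing $\sigma$ has one of these runs as its silent band, and so is $F$ or $G$. By Lemma~\ref{two}, every convex code with complex $\Delta(D)$ contains $\sigma$. But $\sigma\notin D$, because each codeword of $D$ has only one cyclic run of silent residues.
\end{proof}

\section{Discussion}
The inequality $2k-1\leq k+m$ enters the proof twice. It keeps the facets through a neuron from wrapping around the period, and it keeps each receptive field within a half-plane. When it fails and $m\geq 1$, two separate silent bands fit into one period, and convexity forces a codeword lying in neither $C_{k,m}(n)$ nor $C_{k-1,m+1}(n)$. We have not determined the convex closure in that range, nor whether it still equals $C_{\min}(\Delta)$.

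\begin{thebibliography}{9}

\bibitem{BC}
Brown, L.S., Curto, C.: Periodic neural codes and sound localization in barn owls. Involve \textbf{15}(1), 1--37 (2022). arXiv:1906.06006. (Here and below, numbered items are cited from the arXiv versions.)

\bibitem{CGIK}
Cruz, J., Giusti, C., Itskov, V., Kronholm, B.: On open and closed convex codes. Discrete Comput. Geom. \textbf{61}, 247--270 (2019). arXiv:1609.03502.

\bibitem{CurtoConvex}
Curto, C., Gross, E., Jeffries, J., Morrison, K., Omar, M., Rosen, Z., Shiu, A., Youngs, N.: What makes a neural code convex? SIAM J. Appl. Algebra Geom. \textbf{1}, 222--238 (2017). arXiv:1508.00150.

\bibitem{GI}
Giusti, C., Itskov, V.: A no-go theorem for one-layer feedforward networks. Neural Comput. \textbf{26}, 2527--2540 (2014).

\bibitem{GP}
Goldrup, S.A., Phillipson, K.: Classification of open and closed convex codes on five neurons. Adv. Appl. Math. \textbf{112}, 101948 (2020). arXiv:1909.09004.

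\bibitem{LSW}
Lienkaemper, C., Shiu, A., Woodstock, Z.: Obstructions to convexity in neural codes. Adv. Appl. Math. \textbf{85}, 31--59 (2017). arXiv:1509.03328.

\end{thebibliography}

\end{document}
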